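# Online Reinforcement Learning with Pairwise Density Ratios at the Rate $\varepsilon^{-5/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratio modeling makes online reinforcement learning possible without Bellman completeness. Suppose that coverability is bounded by $C$, and that $Q^*$ and the ratios between the occupancies of pairs of policies are realizable. The GLOW algorithm of Amortila et al. then finds an $\varepsilon$-optimal policy from order $C^2/\varepsilon^4$ episodes. Under the same assumptions, we reduce this to $C^{3/2}/\varepsilon^{5/2}$, up to factors polynomial in the horizon and the logarithms of the class sizes. Our algorithm learns the weights of its Bellman residual tests from differences of residuals, and fits the expensive part of these weights jointly for all candidates. It runs only greedy policies of the value class and uses one transition per episode. We prove that every algorithm with this form of access needs $\Omega(C^{3/2}/\varepsilon^{5/2})$ episodes, so the minimax exponent of $1/\varepsilon$ in this protocol is exactly $5/2$. The exact exponent for unrestricted learners remains open.

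**Keywords:** Online Reinforcement Learning; Density Ratio; Coverability; Weighted Bellman Residual; Sample Complexity.

## 1 Introduction

Coverability [1] asks that a single distribution dominate the occupancies of all policies of interest, up to a factor $C$. With a Bellman complete value class, it allows an $\varepsilon$-optimal policy to be learned online at the rate $\varepsilon^{-2}$. Completeness is restrictive, because enlarging the class can destroy it. Amortila et al. [2] replaced it with two realizability conditions: a class $\mathcal F$ contains $Q^*$, and a class $\mathcal W$ contains the occupancy ratio of every pair of greedy policies. Their algorithm GLOW has sample complexity of order $H^4C^2/\varepsilon^4$ for horizon $H$, up to logarithmic factors. It reaches $\varepsilon^{-2}$ if $\mathcal W$ also contains ratios against mixtures of policies. Their results leave open what the pairwise assumption really costs.

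The difficulty is that the data come from a mixture of roughly $K=C/\varepsilon$ policies. A ratio against this mixture is assembled from $K$ members of $\mathcal W$. Testing a candidate against all such weights multiplies the statistical complexity by $K$.

We reduce the cost per candidate to $\sqrt K$ ratios. The occupancy of a candidate is split into three parts. The first is shared with many policies and is covered by $\sqrt K$ random ones. The second overlaps heavily with a few policies and is covered by $\sqrt K$ selected ones. The third is spread thinly over many policies, so it can be estimated from a random subsample of them. This last step needs a normalizing function of high complexity, but the candidates can share it. Our contributions are as follows.

- **Upper bound.** Under the assumptions of [2], $\widetilde{\mathcal O}(H^7C^{3/2}\log^2(|\mathcal F||\mathcal W|/\delta)/\varepsilon^{5/2})$ episodes suffice (Theorem 4.1).
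- **Lower bound.** The dependence $C^{3/2}/\varepsilon^{5/2}$ is optimal among learners that run greedy policies of $\mathcal F$ and observe one transition per episode, already for $H=3$ (Theorem 4.2).

### 1.1 Related Work

The closest work is [2], whose setting we adopt. It introduced truncated density ratios for exploration under coverability. Other routes to learning under coverability use completeness [1], resets to visited states [3], or a model class or pushforward coverability [4]. Elimination by average Bellman error goes back to OLIVE [5].

In offline learning, weighted average Bellman residuals are the basis of MABO [6]. Kang et al. [7] weight the residual by a ratio that is factored through an intermediate policy, and we use such a factorization in (3). Comparing candidates in pairs, with tests built from the two functions, is due to BVFT [8]. Recent offline results treat ratio estimation without completeness [9] and $Q^*$-approximation under partial coverage [10]. These works have a fixed data distribution, so the cost of a growing mixture does not arise.

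Our proofs also use several classical ideas. These are the combination of sampling distributions through a partition of unity [11], Maurey's sampling argument [12], and the limited independence of random polynomials [13]. Hiding a random subset of states from the value class is a technique from the lower bounds of [14, 15].

### 1.2 Outlines

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results and the supporting lemmas, and Section 5 concludes. Appendix A contains the proofs and Appendix B a concentration lemma.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. For a measure $d$ and a function $\varphi$ on a countable set, $d(\varphi)=\sum_z d(z)\varphi(z)$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $H$, $C$ and $1/\varepsilon$. For $w\in[0,\infty]$, let $\tau(w)=w$ if $w\le1$ and $\tau(w)=0$ otherwise.

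### 2.2 Markov Decision Process

We consider an episodic Markov decision process (MDP) with countable state space $\mathcal X$, finite action space $\mathcal A$ and horizon $H$. Rewards are nonnegative and satisfy $\sum_{h=1}^H r_h\le1$ almost surely. The expected return of a policy $\pi$ is $J(\pi)$, and its maximum is $J^*$. The optimal value functions are $Q^*$ and $V^*$. We abbreviate a state-action pair by $z=(x,a)$.

### 2.3 Function Classes and Sampling Protocol

The learner is given finite classes $\mathcal F$ and $\mathcal W$ of functions on $\mathcal X\times\mathcal A\times[H]$, with values in $[0,1]$ and $[0,\infty]$ respectively. For $f\in\mathcal F$, let $\pi_f$ be the greedy policy, with ties broken by a fixed order on $\mathcal A$. Let $d_h^f$ be the law of $z_h$ under $\pi_f$. Put
$$V_{f,h}(x)=\max_a f_h(x,a),\qquad V_{f,H+1}=0,\qquad v_f=\mathbb E\,V_{f,1}(x_1).$$
The *residual* of $f$ on a transition $(z,r,x')$ at layer $h$ is
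$$R_f=f_h(z)-r-V_{f,h+1}(x')\in[-2,1].$$
The Bellman equation gives $\mathbb E[R_{Q^*}\mid z]=0$.

**Definition 2.1 (Coverability [1]).** The coverability coefficient is $C_{\rm cov}=\max_h\sum_z\max_{f\in\mathcal F}d_h^f(z)$.

This equals $\max_h\inf_\mu\max_f\|d_h^f/\mu\|_\infty$, the form used in [2], since the best $\mu$ is proportional to $\max_f d_h^f$.

**Definition 2.2 (Transition query).** A transition query $(f,h)\in\mathcal F\times[H]$ runs $\pi_f$ for one fresh episode and returns $(z_h,r_h,x_{h+1})$.

A learner that makes $n$ adaptive transition queries is an ordinary online learner using $n$ episodes. GLOW also runs only greedy policies and tests each layer separately. Drawing its data for different layers from different episodes puts it in this protocol, at the cost of a factor $H$.

## 3 Methodology

The algorithm repeatedly applies an *elimination round* to a set $\mathcal S\subseteq\mathcal F$ of candidates. A round learns weights on one data set and tests weighted residuals on a second.

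The weights are learned from the *contrast* between $f$ and a second function $g\in\mathcal F$,
$$Y_{f,g}=R_f-R_g=(f_h-g_h)(z)-(V_{f,h+1}-V_{g,h+1})(x')\in[-2,2].$$
For $g=Q^*$, the contrast has the same conditional mean as $R_f$, but the noise $R_{Q^*}$ has been removed. Since $Q^*$ is unknown, every $g$ is tried. We use two masks, $s^0_{f,g}(z)=1$ and $s^1_{f,g}(z)=\mathbf 1\{f_h(z)>g_h(z)\}$.

**Parameters.** Given $\varepsilon,\delta\in(0,1/2)$ and $C\ge C_{\rm cov}$, set
$$\alpha=\frac{\varepsilon}{12H},\qquad \sigma=\frac\alpha{64},\qquad \eta=\frac1{72H},\qquad p=\frac1{144H}.$$
Let $B$ be the least positive integer such that $K=B^2$ and $\Lambda=1+\ln K$ satisfy
$$K\ge\frac{512\,C\Lambda}{\alpha p}.\tag{1}$$
Further, set
$$T_0=\lceil8\ln(1/\varepsilon)\rceil,\qquad T=\Big\lceil48H\ln\frac{4T_0|\mathcal F|}{\delta}\Big\rceil,$$
$$\ell=\ln\frac{1000HKT_0T|\mathcal F||\mathcal W|}{\delta},\qquad M=\Big\lceil\frac{15\Lambda\ell}{\eta\sigma p}\Big\rceil .$$

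**Data collection.** Let $\rho$ be the uniform distribution on $\mathcal S$. Draw $(h,j)$ uniformly from $[H]\times\{0,1\}$. Within the round we drop the layer index and write $s_{f,g}=s^j_{f,g}$. Draw three groups of *explorers*, all i.i.d. from $\rho$. Repeated draws count as different explorers.

| Group | Name | Size | $m_c$ | $\lambda_c$ | $\sigma_c$ |
|---|---|---|---|---|---|
| $G_1$ | references | $B$ | $MK$ | $1/K$ | $\sigma$ |
| $G_2$ | pool | $K$ | $MB$ | $1/B$ | $\sigma$ |
| $G_3$ | probes | $B$ | $MK$ | $1/B$ | $\sigma/B$ |

For each $i\in G_c$, collect a training set and a test set, each from $m_c$ queries $(i,h)$. Denote their empirical means by $\widehat{\mathbb E}_i$ and $\widehat{\mathbb E}'_i$, and the population mean by $\mathbb E_i$. A round makes $6MB^3$ queries, and for every $c$,
$$m_c\sigma_c\ge MB\sigma,\qquad \lambda_cm_c\sigma_c=M\sigma.\tag{2}$$

**Weights.** A *plan* for a candidate $f$ consists of:

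- a list $(i_1,w_1),\dots,(i_k,w_k)$ with $k\le2B$, distinct explorers $i_l\in G_1\cup G_2$, and $w_l\in\mathcal W$;
- for every probe $i\in G_3$, a function $w_{f,i}\in\mathcal W$ and a bit $b_{f,i}\in\{0,1\}$.

Each function is a guess for the ratio of $d^f$ to the occupancy of the corresponding explorer. An *assignment* gives a plan to every $f\in\mathcal S$. It defines weights $u_{f,i}(z)\in[0,1]$ as follows. For listed explorers,
$$u_{f,i_l}=\tau(w_l)\prod_{l'<l}\mathbf 1\{w_{l'}>1\}.$$
Unlisted explorers in $G_1\cup G_2$ have weight zero. For a probe $i$,
$$u_{f,i}=b_{f,i}\,\tau(w_{f,i})\prod_{l\le k}\mathbf 1\{w_l>1\}\cdot\mathbb E_{f_2,\dots,f_K\sim\rho}\Big[\frac1{1+\#\{l\ge2:w_{f_l,i}\ge w_{f,i}\}}\Big].\tag{3}$$
The last factor is the shared normalizer. It compares $f$ with other candidates through their ratios to the probe. It is determined by the plans of those candidates and has no parameters of its own.

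**Weight learning.** For $g\in\mathcal F$ and $c\in[3]$, put $Z_f=s_{f,g}Y_{f,g}-\lambda_c$, so that $|Z_f|\le3$. Define the empirical and population scores
$$\widehat\Phi_c(f)=\sum_{i\in G_c}\widehat{\mathbb E}_i\big[u_{f,i}(Z_f-\eta|Z_f|)\big],\qquad \Phi_c(f)=\sum_{i\in G_c}\mathbb E_i[u_{f,i}Z_f].$$
For each $(g,c)$, select an assignment that maximizes $\rho\{f:\widehat\Phi_c(f)\ge2\sigma_c\}$.

**Testing.** With the weights selected for $(g,c)$, compute
$$\Psi_c(f)=\sum_{i\in G_c}\widehat{\mathbb E}'_i\big[u_{f,i}(s_{f,g}R_f-\lambda_c/2)\big].$$
Remove $f$ from $\mathcal S$ if $\Psi_c(f)>\sigma_c/2$ for some $(g,c)$. This ends the round.

**The complete algorithm.** Let $n_0=\lceil128\ell/\varepsilon^2\rceil$. Use $n_0$ queries at the first layer to compute the empirical estimate $\widehat v_f$ of every $v_f$. Set $J_-=0$ and $J_+=1$, and let $\widehat\pi$ be arbitrary. While $\omega=J_+-J_->\varepsilon$, run the following *phase*.

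1. Set $\mathcal S=\{f\in\mathcal F:\widehat v_f\ge J_-+\omega/2\}$.
2. Repeat at most $T$ times, while $\mathcal S\ne\emptyset$:
   - Draw $f_0$ uniformly from $\mathcal S$. Estimate $J(\pi_{f_0})$ by summing empirical mean rewards, with $Hn_0$ queries per layer.
   - If the estimate is at least $J_-+3\omega/16$, *accept*: set $\widehat\pi=\pi_{f_0}$, increase $J_-$ by $\omega/8$, and end the phase.
   - Otherwise apply an elimination round to $\mathcal S$.
3. If no policy was accepted, set $J_+=J_-+9\omega/16$.

The algorithm returns $\widehat\pi$.

## 4 Theoretical Analysis

We impose the three conditions of [2].

**Assumption 4.1.** $Q^*\in\mathcal F$.

**Assumption 4.2.** For all $f,f'\in\mathcal F$ and $h\in[H]$, some $w\in\mathcal W$ satisfies $w_h(z)=d_h^f(z)/d_h^{f'}(z)$ whenever the two occupancies are not both zero. A positive number divided by zero is $\infty$.

**Assumption 4.3.** $C_{\rm cov}\le C$ for a known $C$.

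In [2], the ratio must also equal $1$ where both occupancies vanish. Our upper bound does not need this, and our lower bound satisfies it.

**Theorem 4.1.** *Under Assumptions 4.1–4.3, the algorithm of Section 3 returns a policy with $J^*-J(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. Its number of transition queries, and hence of episodes, is*
$$\widetilde{\mathcal O}\left(\frac{H^7C^{3/2}}{\varepsilon^{5/2}}\,\log\frac{|\mathcal F|}{\delta}\,\log\frac{|\mathcal F||\mathcal W|}{\delta}\right).$$

**Theorem 4.2.** *Let $C\ge8$ and $0<\varepsilon\le1/(16C)$. There are classes with $\log|\mathcal F|=\mathcal O(\log(1/\varepsilon))$ and $\log|\mathcal W|=\mathcal O(\log^2(1/\varepsilon))$, and a family of MDPs with $H=3$ satisfying Assumptions 4.1–4.3, such that the following holds. Let a learner make at most*
$$10^{-8}\,C^{3/2}\varepsilon^{-5/2}$$
*transition queries and return any randomized Markov policy $\widehat\pi$. Then on some MDP of the family, $J^*-J(\widehat\pi)>\varepsilon$ with probability greater than $1/2$.*

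**Remark 4.1.** The two theorems determine the exponents of $1/\varepsilon$ and $C$ for transition queries. In this protocol, the $\varepsilon^{-2}$ rate available under mixture realizability is therefore impossible under pairwise realizability. We have not optimized the power of $H$, which is larger than in [2]. Like GLOW, the algorithm is not computationally efficient.

**Remark 4.2.** Theorem 4.1 holds in the standard online model. Theorem 4.2 does not cover learners that use the history preceding a transition or run other policies, and its instances are easier for such learners. For them we prove only the upper bound.

**Proof Sketch of Theorem 4.1.** Call $f$ *inflated* if
$$\gamma_f:=v_f-J(\pi_f)\ge\varepsilon/6\qquad\text{and}\qquad J^*-v_f\le3\gamma_f.$$
The phases are arranged so that every member of $\mathcal S$ is either good enough to be accepted or inflated. It remains to show that a round removes many inflated candidates and keeps $Q^*$. This takes four steps.

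**Step I: the contrast carries a signal.** For a layer $h$ and a mask $j$, define
$$\zeta_f(z)=\mathbb E\big[s^j_{f,Q^*}Y_{f,Q^*}-3\eta|Y_{f,Q^*}|\;\big|\;z_h=z\big]\le2.$$
Say that $f$ is *detectable at* $(h,j)$ if $d_h^f(\zeta_f)\ge\alpha$. The penalty requires the mean of the contrast to be comparable with its mean absolute value. This is why weights can be learned from order $1/\varepsilon$ samples per bit.

**Lemma 4.1.** *Every inflated $f$ is detectable at some $(h,j)$.*

**Step II: good weights exist.** We split $d^f$ among references, pool and probes, and show that one group sees the signal.

**Lemma 4.2.** *Fix $\mathcal S$, $(h,j)$ and $g=Q^*$. Let $\mathcal D\subseteq\mathcal S$ be the set of candidates detectable at $(h,j)$. There is an assignment, depending on the MDP and the explorers but not on the data, such that*
$$\mathbb E\sum_{c=1}^3\rho\{f:\widehat\Phi_c(f)\ge2\sigma_c\}\ge\frac{\rho(\mathcal D)}2-p.$$

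**Step III: weight learning does not overfit.** The number of assignments is exponential in $|\mathcal S|$. However, (3) is an average over $K$-tuples of candidates, so a union bound over such tuples suffices.

**Lemma 4.3.** *Fix $\mathcal S$, $(h,j)$, the explorers and $(g,c)$. With probability at least $1-e^{-\ell}$, every assignment satisfies*
$$\rho\{f:\widehat\Phi_c(f)\ge2\sigma_c,\ \Phi_c(f)<\sigma_c\}\le p.$$

**Step IV: the tests are reliable.** The weights are fixed before the test data are used, so their complexity plays no further role.

**Lemma 4.4.** *Condition on everything in a round except the test data, and fix $(g,c)$. If $Q^*\in\mathcal S$, then $\mathbb P(\Psi_c(Q^*)>\sigma_c/2)\le e^{-\ell}$. If $g=Q^*$ and $\Phi_c(f)\ge\sigma_c$, then $\mathbb P(\Psi_c(f)\le\sigma_c/2)\le e^{-\ell}$.*

Together, the lemmas show that a round removes an expected fraction $\Omega(1/H)$ of $\mathcal S$ when half of $\mathcal S$ is inflated. Appendix A.5 completes the argument.

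**Proof Sketch of Theorem 4.2.** We build $K=B^2\asymp C/\varepsilon$ policies, indexed by lines in a finite plane. Each visits shared states with probability about $B\varepsilon$, and private states with probability about $\varepsilon$. Only the private states distinguish the optimal policy. They are hidden among the shared states on $B$ random polynomial graphs. Finding these graphs takes order $B/\varepsilon$ queries per policy, and so does averaging out the noise from the shared states. The total is $B^3/\varepsilon$. Appendix A.6 gives the proof.

## 5 Conclusion

Realizability of $Q^*$ and of pairwise density ratios allows online learning under coverability at the rate $C^{3/2}/\varepsilon^{5/2}$. This rate is optimal for learners that sample individual transitions from greedy policies. Any further improvement must use the dependence between layers of a trajectory, or run policies outside the greedy class. Whether either helps in the worst case remains open, as does the optimal dependence on the horizon.

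## Appendix A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 4.1

All expectations are under $\pi_f$. Put
$$\Delta_h=(f_h-Q_h^*)(z_h),\qquad D_h=(V_{f,h}-V_h^*)(x_h),$$
with $\Delta_{H+1}=D_{H+1}=0$. Since $a_h$ is greedy for $f$, we have $D_h\le\Delta_h$. The contrast at layer $h$ is $Y_h=\Delta_h-D_{h+1}$.

Let $\beta=\max_{h,j}\mathbb E[s^j_{f,Q^*}Y_h]$. The residuals of $f$ telescope and those of $Q^*$ have mean zero. Hence $\sum_h\mathbb EY_h=\gamma_f$, and $\beta\ge\gamma_f/H>0$.

The mask $s^1$ gives
$$\beta\ge\mathbb E\Delta_h^+-\mathbb E\big[\mathbf 1\{\Delta_h>0\}D_{h+1}\big]\ge\mathbb E\Delta_h^+-\mathbb E\Delta_{h+1}^+.$$
Summing backward from the last layer yields $\mathbb ED_h^+\le\mathbb E\Delta_h^+\le H\beta$.

The mask $s^0$ gives $\mathbb ED_{h+1}\ge\mathbb E\Delta_h-\beta\ge\mathbb ED_h-\beta$. Also $\mathbb ED_1=v_f-J^*\ge-3\gamma_f\ge-3H\beta$. Summing forward yields $\mathbb E\Delta_h\ge\mathbb ED_h\ge-4H\beta$.

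Since $|y|=2y^+-y$, both $\mathbb E|\Delta_h|$ and $\mathbb E|D_h|$ are at most $6H\beta$. Thus $\mathbb E|Y_h|\le12H\beta$. At a pair $(h,j)$ attaining $\beta$,
$$d_h^f(\zeta_f)\ge\beta-36\eta H\beta=\frac\beta2\ge\frac{\gamma_f}{2H}\ge\alpha.\qquad\blacksquare$$

### A.2 Proof of Lemma 4.2

For any $y_1,\dots,y_K\in[0,\infty]$, sorting them in decreasing order shows that
$$\sum_{l=1}^K\frac1{1+\#\{l'\ne l:y_{l'}\ge y_l\}}\le\sum_{l=1}^K\frac1l\le\Lambda.\tag{4}$$

**Uncovered mass.** For $f\in\mathcal S$, define
$$\kappa_f(z)=\rho\{f':d^{f'}(z)\ge d^f(z)\},\qquad q_f(z)=\mathbb E\frac1{1+\mathrm{Bin}(K-1,\kappa_f(z))},\qquad e_f=d^f(q_f).$$
The binomial theorem gives $K\kappa_fq_f=1-(1-\kappa_f)^K$. Also $q_f\ge(1-\kappa_f)^{K-1}$. Therefore
$$0\le1-K\kappa_fq_f\le q_f.\tag{5}$$
Apply (4) to the occupancies at $z$ of $K$ i.i.d. candidates. By symmetry, $\mathbb E_{f\sim\rho}\,q_f(z)\le\Lambda/K$. Coverability then gives $\mathbb E_{f\sim\rho}\,e_f\le C\Lambda/K$.

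Let $U_0=\{z:d^f(z)>d^i(z)\text{ for all }i\in G_1\}$. When $f\sim\rho$, symmetry gives $\mathbb P(z\in U_0)\le1/(B+1)$. Hence $\mathbb E\,d^f(U_0)\le C/B$.

Call the pair $(f,G_1)$ *regular* if
$$e_f\le\alpha/512\qquad\text{and}\qquad d^f(U_0)\le\alpha B/16.$$
By Markov's inequality and (1), regularity fails with probability at most $2p$.

**Selecting from the pool.** For a set $U$ and a candidate $i$, define
$$o(U,i)=d^f\big(q_f\mathbf 1_U\mathbf 1\{d^i\ge d^f\}\big),\qquad\theta=e_f/B,$$
$$\chi(U)=\mathbb E_{i\sim\rho}\big[o(U,i)\mathbf 1\{o(U,i)>\theta\}\big].$$
Scan the pool in order. If its $k$-th member $i$ has $o(U_{k-1},i)>\theta$, *select* it and put $U_k=U_{k-1}\cap\{d^f>d^i\}$. Otherwise put $U_k=U_{k-1}$.

A selection lowers the quantity $d^f(q_f\mathbf 1_{U_k})$ by exactly $o(U_{k-1},i)$. This quantity is nonnegative and starts at no more than $e_f$. So at most $B$ members are selected. Since the $k$-th member is independent of $U_{k-1}$, we also have
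$$\mathbb E\Big[\sum_{k=0}^{K-1}\chi(U_k)\;\Big|\;f,G_1\Big]\le e_f.$$
Let $k_0\in\{0,\dots,K-1\}$ minimize $\chi(U_k)$, and put $U=U_{k_0}$. By Markov's inequality, with conditional probability at least $3/4$,
$$K\chi(U)\le4e_f.\tag{6}$$

**The assignment.** The list of $f$ contains all references, followed by the members selected among the first $k_0$ of the pool. Every function in the plan is the true ratio $d^f/d^i$ from Assumption 4.2. Put $\zeta'=\zeta_f-2/B\le2$. For a probe $i$, let
$$y_i=d^f\big(q_f\mathbf 1_U\mathbf 1\{d^i\ge d^f\}\zeta'\big),\qquad b_{f,i}=\mathbf 1\{y_i>0,\ o(U,i)\le\theta\}.$$
We use this rule for every $f\in\mathcal S$.

Pointwise, $d^i\,\tau(d^f/d^i)=d^f\mathbf 1\{d^i\ge d^f\}$. Where $d^i>0$, comparing two true ratios to $d^i$ is the same as comparing their numerators. There the last factor in (3) equals $q_f$. Consequently,
$$\sum_{i\in G_1}u_{f,i}d^i=d^f\mathbf 1_{U_0^c},\qquad\sum_{i\in G_2}u_{f,i}d^i=d^f\mathbf 1_{U_0\setminus U},$$
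and $d^i(u_{f,i}\zeta')=b_{f,i}y_i$ for every probe $i$.

**One group sees the signal.** Condition on a regular pair $(f,G_1)$ with $f\in\mathcal D$. Define $I_c=\sum_{i\in G_c}d^i\big(u_{f,i}(\zeta_f-2\lambda_c)\big)$. The identities above and (1) give
$$I_1+I_2+d^f(\mathbf 1_U\zeta')\ge d^f(\zeta_f)-\frac2K-\frac{2d^f(U_0)}B\ge\frac{3\alpha}4.$$
If $I_c\ge\alpha/4$ for some $c\in\{1,2\}$, then $I_c\ge4\sigma_c$.

Otherwise $d^f(\mathbf 1_U\zeta')\ge\alpha/4$. Condition also on a pool for which (6) holds. The probes are still i.i.d. from $\rho$. By (5),
$$K\,\mathbb Ey_i=d^f(K\kappa_fq_f\mathbf 1_U\zeta')\ge\alpha/4-2e_f.$$
Since $y_i\le2o(U,i)$, we have $0\le b_{f,i}y_i\le2\theta$ and $\mathbb E[b_{f,i}y_i]\ge\mathbb Ey_i-2\chi(U)$. Therefore
$$K\,\mathbb E[b_{f,i}y_i]\ge\alpha/4-10e_f\ge\alpha/8.$$
Thus $I_3=\sum_{i\in G_3}b_{f,i}y_i$ has mean $\mu\ge\alpha/(8B)$ and variance at most $2\theta\mu$. Chebyshev's inequality gives
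$$\mathbb P(I_3<\mu/2)\le8\theta/\mu\le1/8.$$
Note that $\mu/2\ge4\sigma_3$. So, given $(f,G_1)$, with probability at least $1-\frac14-\frac18$ some $c$ has $I_c\ge4\sigma_c$.

**The empirical score.** Fix the explorers and such a $c$. The variable $X=u_{f,i}(Z_f-\eta|Z_f|)$ satisfies $|X|\le4$ and
$$X-\eta|X|\ge u_{f,i}(Z_f-3\eta|Z_f|)\ge u_{f,i}\big(s_{f,Q^*}Y_{f,Q^*}-3\eta|Y_{f,Q^*}|-2\lambda_c\big).$$
Apply Lemma B.1(ii) with $L=3$, and then (2). With probability at least $1-e^{-3}$,
$$\widehat\Phi_c(f)\ge I_c-\frac{12}{\eta m_c}\ge2\sigma_c.$$
The total conditional probability of success is at least $1-\frac14-\frac18-e^{-3}>\frac12$. For $f\sim\rho$, the event that $f\in\mathcal D$ and $(f,G_1)$ is regular has probability at least $\rho(\mathcal D)-2p$. The lemma follows. $\blacksquare$

### A.3 Proof of Lemma 4.3

The number of triples consisting of a candidate, a plan and one extra bit is at most
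$$2|\mathcal F|\,(1+2K|\mathcal W|)^{2B}(2|\mathcal W|)^B\le e^{4B\ell}.$$
We show that, with probability at least $1-e^{-\ell}$, every assignment and every $E\subseteq\mathcal S$ satisfy
$$\mathbb E_{f\sim\rho}\Big[\mathbf 1_E(f)\big(\widehat\Phi_c(f)-\Phi_c(f)\big)\Big]\le\frac{15\Lambda B\ell}{\eta m_c}.\tag{7}$$
By (2) and the choice of $M$, the right side is at most $p\sigma_c$. Taking $E$ to be the set in the lemma then proves the claim.

For $c\in\{1,2\}$, the weights of $f$ depend only on its own plan. Apply Lemma B.1(i) to $u_{f,i}Z_f$ with $L=5B\ell$, and take a union bound over candidates and plans. This gives $\widehat\Phi_c(f)-\Phi_c(f)\le15B\ell/(\eta m_c)$ for all of them, which implies (7).

For $c=3$, consider $K$ triples, with candidates $f_l$ and extra bits $t_l$. Let $w_{l,i}$ be the function that the $l$-th plan gives to probe $i$. Let $\psi_{l,i}\in[0,1]$ be the product of the factors preceding the expectation in (3), computed from that plan. Define
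$$\bar u_{l,i}=\frac{t_l\,\psi_{l,i}}{1+\#\{l'\ne l:w_{l',i}\ge w_{l,i}\}},\qquad X_i=\sum_{l=1}^K\bar u_{l,i}Z_{f_l}.$$
By (4), $|X_i|\le3\Lambda$, whether or not the plans contain true ratios. The triangle inequality gives
$$\sum_l\bar u_{l,i}(Z_{f_l}-\eta|Z_{f_l}|)\le X_i-\eta|X_i|.$$
There are at most $e^{4KB\ell}$ tuples. By Lemma B.1(i) with $L=5KB\ell$, with probability at least $1-e^{-\ell}$ all of them satisfy
$$\sum_{i\in G_3}\sum_{l=1}^K\Big(\widehat{\mathbb E}_i\big[\bar u_{l,i}(Z_{f_l}-\eta|Z_{f_l}|)\big]-\mathbb E_i[\bar u_{l,i}Z_{f_l}]\Big)\le\frac{15\Lambda KB\ell}{\eta m_3}.\tag{8}$$

On this event, fix any assignment and any $E$. Draw $f_1,\dots,f_K$ i.i.d. from $\rho$, give each its assigned plan, and put $t_l=\mathbf 1_E(f_l)$. By (3), the conditional mean of $\bar u_{l,i}(z)$ given $f_l$ is $\mathbf 1_E(f_l)u_{f_l,i}(z)$. Averaging (8) over the tuple and dividing by $K$ gives (7). $\blacksquare$

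### A.4 Proof of Lemma 4.4

Let $X=u_{f,i}(s_{f,g}R_f-\lambda_c/2)$. Then $|X|\le3$ and $X^2\le9u_{f,i}$. Apply Lemma B.1(iii) with $t=\lambda_c/18$ and $L=\ell$. Each of the following bounds holds with probability at least $1-e^{-\ell}$:
$$\Psi_c(f)\le\sum_{i\in G_c}\mathbb E_i[u_{f,i}s_{f,g}R_f]+\frac{18\ell}{\lambda_cm_c},$$
$$\Psi_c(f)\ge\sum_{i\in G_c}\mathbb E_i\big[u_{f,i}(s_{f,g}R_f-\lambda_c)\big]-\frac{18\ell}{\lambda_cm_c}.$$
By (2), $18\ell/(\lambda_cm_c)<\sigma_c/2$.

The weights and masks depend only on $z$, and $\mathbb E[R_{Q^*}\mid z]=0$. Hence the first sum vanishes when $f=Q^*$, and the second sum equals $\Phi_c(f)$ when $g=Q^*$. Both claims follow. $\blacksquare$

### A.5 Proof of Theorem 4.1

**Progress in a round.** Fix $(h,j)$ and consider $g=Q^*$. For each $c$, the selected assignment does at least as well as the one in Lemma 4.2. Hence, for the selected assignments,
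$$\mathbb E\max_c\rho\{f:\widehat\Phi_c(f)\ge2\sigma_c\}\ge\rho(\mathcal D)/6-p/3.$$
Apply Lemmas 4.3 and 4.4 for all $c$ and $f$. Outside an event of probability $(3+3|\mathcal F|)e^{-\ell}\le p$, each of these three sets is removed, except for a part of $\rho$-mass at most $p$. So the expected removed fraction is at least $\rho(\mathcal D)/6-3p$.

Suppose that at least half of $\mathcal S$ is inflated. By Lemma 4.1, $\mathbb E\rho(\mathcal D)\ge1/(4H)$ over the draw of $(h,j)$. The expected removed fraction is then at least
$$\frac1{24H}-3p=\frac1{48H}.\tag{9}$$

**Failure events.** Each phase multiplies $\omega$ by at most $7/8$. So there are at most $T_0$ phases and $T_0T$ rounds. By Hoeffding's inequality, all estimates of $v_f$ and $J(\pi_{f_0})$ are accurate to $\varepsilon/16$, except with probability $2(|\mathcal F|+T_0T)e^{-\ell}\le\delta/4$. By Lemma 4.4, $Q^*$ is never removed, except with probability $3|\mathcal F|T_0Te^{-\ell}\le\delta/4$.

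**One phase.** We maintain the invariant $J_-\le J(\widehat\pi)\le J^*\le J_+$. Suppose that it holds at the start of a phase and that the $\widehat v_f$ are accurate. Call $f\in\mathcal S$ *good* if $J(\pi_f)\ge J_-+\omega/4$.

Every $f\in\mathcal S$ has $v_f\ge J_-+7\omega/16$. If $f$ is not good, then
$$\gamma_f>3\omega/16\ge\varepsilon/6,\qquad J^*-v_f\le9\omega/16\le3\gamma_f,$$
so $f$ is inflated.

Let $N_t$ be the size of $\mathcal S$ after $t$ repetitions. Set $N_t=0$ once a good $f_0$ has been drawn or a policy has been accepted. If at least half of $\mathcal S$ is good, then $N_{t+1}=0$ with probability at least $1/2$. Otherwise (9) applies. In both cases the conditional mean of $N_{t+1}$ is at most $(1-\frac1{48H})N_t$. Therefore
$$\mathbb P(N_T\ge1)\le|\mathcal F|e^{-T/(48H)}\le\frac{\delta}{4T_0}.$$

Exclude this event and the failure events above. An accepted policy has value at least $J_-+\omega/8$, so acceptance preserves the invariant. A good $f_0$ is always accepted. Hence, if no policy is accepted, $\mathcal S$ has become empty, and $Q^*$ was not in $\mathcal S$ initially. In that case
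$$J^*=v_{Q^*}<J_-+\omega/2+\varepsilon/16\le J_-+9\omega/16,$$
which again preserves the invariant.

By a union bound, the invariant holds throughout with probability at least $1-\delta$. At termination it gives $J^*-J(\widehat\pi)\le\varepsilon$.

**Number of queries.** The total is at most $n_0+T_0T(H^2n_0+6MB^3)$. Here
$$B^2=\widetilde{\mathcal O}(H^2C/\varepsilon),\qquad M=\widetilde{\mathcal O}(H^3\ell/\varepsilon),\qquad T_0T=\widetilde{\mathcal O}\big(H\log(|\mathcal F|/\delta)\big),$$
and $\ell=\widetilde{\mathcal O}(\log(|\mathcal F||\mathcal W|/\delta))$. Substitution gives the stated bound. $\blacksquare$

### A.6 Proof of Theorem 4.2

The parameters of this subsection are independent of those in Section 3. Let $p=16\varepsilon$, and let $B$ be the largest power of two with $pB^2\le C/4$. The hypotheses imply
$$B\ge4,\qquad p\le1/8,\qquad p(B+1)\le\sqrt{Cp}\le1,\qquad B>\sqrt{C/(256\varepsilon)}.$$
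Put $K=B^2$ and $t=\log_2B$. Let $N$ be the least power of two with $N\ge(B/p)^4$. Since $B^3/(1000p)\ge10^{-8}C^{3/2}\varepsilon^{-5/2}$, it suffices to consider learners with $n\le B^3/(1000p)$ queries.

**Construction.** An *arm* is a pair $i=(i_1,i_2)\in\mathbb F_B^2$, viewed as the line $i(x)=i_1x+i_2$. The action set is the disjoint union $\{\varnothing\}\sqcup\mathbb F_B\sqcup\mathbb F_B^2$, with $\varnothing$ first in the tie-breaking order. An instance is specified by:

- an optimal arm $i^*\in\mathbb F_B^2$;
- a key $k^*\in\mathbb F_B^2$;
- a polynomial $P_{i,x}$ over $\mathbb F_N$ of degree less than $t$, for every arm $i$ and every $x\in\mathbb F_B$.

A *point* is a tuple $(x,y,\nu,\xi)$ with $x,y\in\mathbb F_B$, $\nu\in\mathbb F_N$ and $\xi\in\mathbb F_N^{\mathbb F_B}$. Its *cell* is $(x,y)$. Arm $i$ *owns* the point if $i(x)=y$ and $\xi_{i_1}=P_{i,x}(\nu)$. The $B$ arms through a cell have distinct slopes, so their ownership depends on distinct coordinates of $\xi$.

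The MDP has an absorbing state $\bot$ with no reward, and the following layers.

*Layer 1.* The initial state is each $x\in\mathbb F_B$ with probability $p$, a state $\star$ with probability $p$, and $\bot$ otherwise.

- At $x$, action $y\in\mathbb F_B$ leads to a uniform point of the cell $(x,y)$.
- At $\star$, action $i\in\mathbb F_B^2$ leads to a uniform point among those owned by $i$.
- All other actions lead to $\bot$.
- Action $i^*(x)$ at $x$, and action $i^*$ at $\star$, pay a bonus of $1/2$ with probability $1/N$. All other rewards are zero.

*Layer 2.* Actions have no effect and there is no reward. A point with a unique owner $i$ moves to a state $\mathrm{trap}_i$ with probability $1/2$. Otherwise it moves to $\mathrm{win}$ if $i=i^*$, and to $\mathrm{lose}$ if $i\ne i^*$. Every other point moves to $\mathrm{win}$ or $\mathrm{lose}$ with equal probability.

*Layer 3.* Every action at $\mathrm{win}$ pays $1/2$. Action $k^*$ at $\mathrm{trap}_i$ pays $1/2$ if $i\ne i^*$. All other rewards are zero.

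**Value realizability.** Every point has optimal value $1/4$, whatever its owners. At layer 1, an action leading to points has value $1/4$, plus $1/(2N)$ if it pays the bonus. So $Q^*$ depends only on $(i^*,k^*)$. Call it $f_{i^*,k^*}$, and let $\mathcal F$ consist of these $K^2$ functions.

The greedy policy of $f_{i,k}$ plays $i(x)$ at $x$, plays $i$ at $\star$, and plays $k$ at $\mathrm{trap}_{i'}$ for $i'\ne i$. Everywhere else it plays $\varnothing$. A query with this policy is called a query to arm $i$.

**Ratio realizability.** The occupancies at layers 1 and 3 are determined by the policy and $i^*$. They do not depend on the polynomials, because each uniformly drawn coordinate of $\xi$ creates an owner independently with probability $1/N$.

At layer 2, arm $i$ gives each point in a cell on its line the probability
$$pN^{-B-1}\Big(1+\frac NB\mathbf 1\{i\text{ owns the point}\}\Big),$$
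and gives other points probability zero. Two distinct lines share at most one cell. Outside that cell their ratio is $0$, $1$ or $\infty$, as determined by the two lines, with the convention $0/0=1$. Inside it, the ratio is determined by two polynomials. For two policies with the same arm, the ratio at layer 2 is $1$.

Hence one class with $|\mathcal W|\le|\mathcal F|^2KN^{2t}$ serves all instances. Since $B$ and $N$ are polynomial in $1/\varepsilon$, both class sizes are as claimed.

**Coverability.** At layer 1, the sum in Definition 2.1 is at most $1+2pK$. The same bound holds at layer 2: the $K$ cells contribute $p$ each, and the owned points of the $K$ arms contribute a further $p$ each.

At layer 3, $\mathrm{trap}_i$ has probability at most $p+1/N$ under arm $i$, and at most $1/N$ under other arms. The sum is therefore at most $3+pK+K(K+1)/N\le4+pK$. Since $pK\le C/4$ and $C\ge8$, we have $C_{\rm cov}\le C$.

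**A good policy must identify the arm or the key.** For a policy $\pi$, let
$$X_\pi(i^*,k^*)=\pi(i^*\mid\star)+\sum_{i\in\mathbb F_B^2}\pi(i\mid\star)\,\pi(k^*\mid\mathrm{trap}_i).$$
Recall that $J^*-J(\pi)=\mathbb E^\pi\sum_h\big(V_h^*(x_h)-Q_h^*(z_h)\big)$, and that each summand is nonnegative. At $\star$, an action that is not an arm loses at least $1/4$. An arm $i\ne i^*$ reaches $\mathrm{trap}_i$ with probability at least $(1-B/N)/2\ge1/4$, and there any action other than $k^*$ loses $1/2$. Hence
$$J^*-J(\pi)\ge\frac p8\big(1-X_\pi(i^*,k^*)\big).$$
So an $\varepsilon$-optimal policy has $X_\pi\ge1/2$. For fixed $\pi$, the average of $X_\pi$ over $(i^*,k^*)$ is at most $2/K$. By Markov's inequality,
$$X_\pi(i^*,k^*)\ge1/2\ \text{ for at most a fraction }\ 4/K\le1/4\ \text{ of the pairs}.\tag{10}$$

**Two simplified experiments.** Draw $i^*$, $k^*$ and all polynomials independently and uniformly. In the *clean* experiment, an episode of arm $i$ is changed in three ways:

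- no bonus is paid;
- a point reached from a state $x$ moves as if it had no owner;
- a point reached from $\star$ moves as if $i$ were its only owner.

The real and clean experiments can be coupled to agree on all $n$ queries, except with probability $n(B+1)/N\le0.002$. In the clean experiment, arm $i$ reaches no trap other than its own, where it plays $\varnothing$. So the responses do not depend on $k^*$, and those of arm $i$ involve only its own polynomials.

The *null* experiment is the clean experiment with every arm treated as non-optimal. Its responses are independent of $(i^*,k^*)$.

**A few queries to the optimal arm reveal little.** For each arm and layer, generate the sequence of responses in advance. The sequences of different arms are independent. The clean and null experiments differ only in the three sequences of arm $i^*$. Let $m=\lfloor B/(100p)\rfloor$. We claim that the two joint laws of the first $m$ entries of these sequences are within total variation distance $0.11$.

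Consider the $3m$ episodes that produce these entries. An episode evaluates a given polynomial $P_{i^*,x}$ with probability $p/B$. The probability that some polynomial is evaluated more than $t$ times, or that two values of $\nu$ coincide, is at most
$$B(3mp/B)^{t+1}+9m^2/N\le2^t(0.03)^{t+1}+0.001\le0.002.$$
The values of a uniform polynomial of degree less than $t$ at up to $t$ distinct arguments are independent and uniform. We may therefore replace every evaluation by a fresh uniform element of $\mathbb F_N$. This costs at most $0.002$ in total variation in each experiment.

After the replacement, the layer-1 responses have the same law in both experiments. A layer-2 response other than $\bot$ contains a uniform point on the line of $i^*$, which is independent of the next state. A layer-3 response is a function of its state. So the only difference lies in the law of the layer-3 state:

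| | $\mathrm{win}$ | $\mathrm{lose}$ | $\mathrm{trap}_{i^*}$ |
|---|---|---|---|
| clean | $p(B+1)/2$ | $pB/2$ | $p/2$ |
| null | $pB/2$ | $p(B+1)/2$ | $p/2$ |

The remaining mass is on $\bot$. The $\chi^2$ divergence between these laws is at most $p/B$, and hence so is the Kullback–Leibler divergence. There are $2m$ independent responses of this kind. Pinsker's inequality bounds their total variation distance by $\sqrt{mp/B}\le0.1$, which proves the claim.

**Conclusion.** Couple the clean and null experiments so that the learner's randomness and the sequences of all other arms are identical. By the claim, the first $m$ entries of the three sequences of $i^*$ can be made to agree with probability at least $0.89$. When they agree, the two runs coincide, unless the null run queries arm $i^*$ more than $m$ times.

The null run is independent of $i^*$, so this last event has probability at most $n/(K(m+1))\le0.1$. By (10), the output of the null run has $X_{\widehat\pi}\ge1/2$ with probability at most $1/4$. In the real experiment, therefore,
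$$\mathbb P\big(J^*-J(\widehat\pi)\le\varepsilon\big)\le0.25+0.1+0.11+0.002<\frac12.$$
This is an average over instances, so it holds for at least one of them. $\blacksquare$

## Appendix B Auxiliary Results

The following inequalities are standard. We include their proof to fix the constants.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be independent with $|X_k|\le b$. Let $0<\eta\le1/2$, $0<t\le1/b$ and $L>0$. Each of the following holds with probability at least $1-e^{-L}$:*

(i) $\sum_k(X_k-\eta|X_k|)\le\sum_k\mathbb EX_k+bL/\eta$;

(ii) $\sum_kX_k\ge\sum_k\mathbb E[X_k-\eta|X_k|]-bL/\eta$;

(iii) *for either fixed sign,* $\pm\sum_k(X_k-\mathbb EX_k)\le t\sum_k\mathbb EX_k^2+L/t$.

*Proof.* For $|y|\le1$ we have $e^y\le1+y+y^2$. Hence $\mathbb Ee^{\pm tX_k}\le\exp(\pm t\,\mathbb EX_k+t^2\mathbb EX_k^2)$. Independence and Markov's inequality give (iii).

Now take $t=\eta/b$, so that $tX_k^2\le\eta|X_k|$. Then (iii) with the negative sign gives (ii).

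For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence $\mathbb E\exp\big(t(X_k-\eta|X_k|)\big)\le\exp(t\,\mathbb EX_k)$. Independence and Markov's inequality give (i). $\blacksquare$
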